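# A NEAR-LINEAR TIME ALGORITHM SOLVING DEVIATION-SEPARATION PROBLEMS ON A PATH WITH ARBITRARY JOINTLY CONVEX PIECEWISE LINEAR SEPARATION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isotonic median regression and the fused lasso estimate a sequence by trading off deviation from the data against penalties on the differences of adjacent values. Their fast algorithms rely on nested minimum cuts or on value functions with few pieces. Both properties can fail when adjacent values interact other than through their difference: with three inequalities per stage, the value functions may have exponentially many pieces. We show that near-linear time is nevertheless attainable. For bounded continuous variables on a path, convex piecewise linear deviation functions, and arbitrary jointly convex piecewise linear functions of adjacent variables, we give a deterministic exact algorithm that uses $O(q\log q)$ arithmetic operations. Here $q$ is the total number of linear pieces and inequalities. In particular, staircase linear programs with bounded variables, $n$ stages of constant size, and one variable linking consecutive stages are solved in $O(n\log n)$ operations. For convex piecewise quadratic deviation functions, with the same separation functions, we obtain $q^{1+o(1)}$ operations.

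**Key words.** isotonic median regression, fused lasso, dynamic programming, staircase linear programs, strongly polynomial algorithms

**AMS subject classifications.** 90C05, 90C25, 90C39, 68Q25

## 1. Introduction.

In many estimation and planning problems the unknowns form a sequence, and each one interacts only with its two neighbors. A *deviation* function prices each value, and a *separation* function prices each adjacent pair. Hochbaum and Lu [7] unified a range of such models as generalized isotonic median regression (GIMR). In GIMR the deviation functions are convex piecewise linear and the separation functions are

$$d_{i,i+1}(x_i-x_{i+1})_+ + d_{i+1,i}(x_{i+1}-x_i)_+ . \tag{1.1}$$

They solve it in $O(q\log n)$ time, for $n$ variables and $q$ breakpoints.

Their algorithm accepts any convex piecewise linear deviation function, but it depends on the form (1.1). We ask whether near-linear time requires any restriction on a convex piecewise linear separation function. The problem we study is the *jointly convex chain* (JCC) problem,

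$$\text{(JCC)}\qquad \min\ \sum_{i=1}^{n} f_i(x_i)+\sum_{i=1}^{n-1} g_i(x_i,x_{i+1})\quad\text{s.t. } \ell_i\le x_i\le u_i,\quad i=1,\dots,n. \tag{1.2}$$

The variables are continuous and the bounds are finite. Each $f_i$ is a continuous convex function given by its pieces, which are linear except in section 6. Each $g_i$ is a maximum of affine functions of two variables on a polyhedron given by linear inequalities, and is $+\infty$ elsewhere. From here on, $q\ge n$ denotes the total number of pieces, affine functions, and inequalities. We solve JCC exactly in $O(q\log q)$ time.

### 1.1. Special cases of JCC and applications.

**1.1.1. Models that penalize differences.** JCC contains GIMR, and with it isotonic median regression and the $\ell_1$ and quantile fused lasso. It also allows any convex piecewise linear function of $x_{i+1}-x_i$, including the Lipschitz constraints of [1].

**1.1.2. Models with joint separation terms.** Suppose isotonic median regression is to fit a continuous linear spline with given knots, whose values at the knots are the $x_i$. An observation $a$ between two knots contributes $|(1-\theta)x_i+\theta x_{i+1}-a|$ for some $\theta\in(0,1)$. An interval with $k$ observations gives a function $g_i$ with $O(k^2+1)$ pieces, which also carries the order constraint or a fused lasso penalty. Another example is a storage model with losses, in which charging limits and operating costs depend on the current level.

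More generally, consider the *staircase linear program*

$$\min\ \sum_{i=1}^n c_ix_i+\sum_{i=1}^{n-1} d_i^{T}v_i\quad\text{s.t. } A_i\,(x_i,x_{i+1},v_i)\le b_i,\quad i=1,\dots,n-1, \tag{1.3}$$

with scalars $x_i$, vectors $v_i$, and bounded variables. If each $A_i$ has constant size, then $v_i$ can be eliminated, and later recovered, in constant time. The result is an instance of JCC with $q=O(n)$.

### 1.2. Best algorithms for separation by differences.

The algorithm of [7] rests on Hochbaum's threshold theorem [6], which identifies the level sets of an optimal solution with nested minimum cuts. A second approach maintains the value functions of dynamic programming explicitly. It is used by Johnson [8], by Kolmogorov, Pock, and Rolinek [10], and by Rote [16]. The paper [10] also treats trees, and states an $O(n\log\log n)$ bound on paths when each piecewise linear deviation function has $O(1)$ breakpoints. Agarwal, Phillips, and Sadri [1] solve least squares Lipschitz isotonic regression in $O(n\log n)$ time. Lu and Hochbaum [11] treat general convex functions of differences, to a prescribed accuracy.

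### 1.3. Best algorithms for joint separation.

Neither nested cuts nor explicit value functions yield a fast algorithm for JCC. The problem contains the Klee–Minty cubes [9], whose planar projections can have exponentially many vertices; see Gärtner et al. [5] and Example 3.2.

One can instead treat JCC as a linear program. Dong, Lee, and Ye [4] solve linear programs of bounded treewidth to accuracy $\epsilon$ in near-linear time multiplied by $\log(1/\epsilon)$. The accuracy needed for an exact solution depends on the data and can be exponentially small in $n$. Dadush et al. [3] give a strongly polynomial algorithm for a linear objective subject to two variables per inequality, on any graph. A recent preprint [18] announces a strongly polynomial algorithm for all linear programs, with a bound of degree 50. We know of no previous exact algorithm for JCC with a subquadratic operation count.

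**1.3.1. Summary of results.** Table 1 lists our bounds, which follow from Theorems 5.6 and 6.1. They are deterministic and count arithmetic operations and comparisons. For GIMR itself we claim no improvement. Our bound matches that of [7] when $q$ is polynomial in $n$.

TABLE 1. *Complexities for problems on a path with bounded variables.*

| Problem | Algorithm here | Earlier approaches |
|---|---|---|
| Linear program with each inequality on two consecutive variables | $O(q\log q)$ | Strongly polynomial [3] |
| Staircase program (1.3), stages of constant size | $O(n\log n)$ | Approximate [4]; general linear programming [18] |
| JCC, piecewise linear $f_i$ | $O(q\log q)$ | Approximate [4]; general linear programming [18] |
| JCC, piecewise quadratic $f_i$ | $q\,2^{O(\sqrt{\log q\,\log\log q})}$ | Convex quadratic programming |

Several ingredients come from earlier work. Passing subgradients along a path is standard [8, 10]. Advancing a computation by comparisons with an unknown optimum is the idea of Megiddo's parametric search [12]. Keeping certificates and repairing them only when they fail is the idea of kinetic data structures [2]. What is new here is a system of certificates that needs only $O(q)$ repairs over the whole search, although one comparison may branch into several at every stage.

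### 1.4. Overview.

Section 2 fixes notation, and section 3 reviews dynamic programming. Section 4 outlines the algorithm and proves two geometric lemmas. Section 5 gives the algorithm and its analysis, and section 6 extends it to piecewise quadratic deviation functions. Section 7 concludes. Two data structures are described in Appendices A and B.

## 2. Notation and preliminaries.

A point $z=(z_x,z_y)$ of the plane has *abscissa* $z_x$ and *ordinate* $z_y$. Points are ordered componentwise, and a *chain* is a set of pairwise comparable points. We put $\eta(z)=z_x+z_y$ and $z^\epsilon=z+(\epsilon,\epsilon)$.

By duplicating each variable we write JCC as

$$\min\ \sum_{j=0}^{m-1}h_j(\xi_j,\xi_{j+1}),\qquad m=2n-1. \tag{2.1}$$

Here $h_{2i-2}(x,x')$ equals $f_i(x)$ if $x=x'\in[\ell_i,u_i]$ and is $+\infty$ otherwise. The function $h_{2i-1}$ is $g_i$ restricted to the bounds. We call $h_j$ the *link* from *level* $j$ to level $j+1$. It has a bounded domain. Its size is denoted by $q_j\ge2$, and $\sum_j q_j=O(q)$.

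For a link $h$ we write $z\to z'$ if

$$(-z_y,\ z'_y)\in\partial h(z_x,z'_x).$$

We then call $z'$ an *image* of $z$, and $z$ a *preimage* of $z'$. This relation is closed. A point may have many images or none.

LEMMA 2.1. *Let $z\to z'$ and $w\to w'$, with $z\le w$.*

(a) *The points $z'$ and $w'$ are comparable.*

(b) *If $z'=w'$, then every $p$ with $z\le p\le w$ is a preimage of $z'$.*

*Proof.* Monotonicity of $\partial h$ gives

$$(w'_x-z'_x)(w'_y-z'_y)\ \ge\ (w_x-z_x)(w_y-z_y)\ \ge\ 0,$$

which is (a). If $z'=w'$, then $z$ and $w$ share a coordinate, so $p$ lies on the segment joining them. If they share the abscissa, (b) follows from the convexity of $\partial h(z_x,z'_x)$. If they share the ordinate, it follows from the convexity of $(\partial h)^{-1}(-z_y,z'_y)$. ∎

The lower faces of the epigraph of $h$ project to a subdivision of its domain into *vertices*, *edges*, and *facets*. This subdivision is computed in $O(q_j\log q_j)$ time by halfspace intersection [13]. On the relative interior of a face $F$, the subdifferential is a fixed polyhedron $N_F$. We use three standard facts:

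- The graph of $\partial h$ is $\bigcup_F F\times N_F$.
- The sets $F$ and $N_F$ have total size $O(q_j)$.
- The sets $N_F$ have disjoint relative interiors, since they are the faces of the subdivision of the conjugate function.

## 3. Review of dynamic programming on a path.

Let $U_0\equiv0$ and

$$U_{j+1}(x')=\min_x\ \{U_j(x)+h_j(x,x')\}.$$

The domains of these functions are intervals, and all of them can be computed from the subdivisions in $O(q)$ time. If one is empty, JCC is infeasible. We assume from now on that it is feasible. Let $\Lambda_j$ be the graph of $\partial U_j$.

LEMMA 3.1.

(a) *$\Lambda_j$ is a chain, and $\eta$ is an increasing homeomorphism from $\Lambda_j$ onto $\mathbb R$.*

(b) *$\Lambda_{j+1}$ is the set of images of points of $\Lambda_j$ under $h_j$.*

(c) *If $z_0\to z_1\to\cdots\to z_m$, and $z_0$ and $z_m$ have ordinate $0$, then the abscissas of these points minimize* (2.1).

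*Proof.* Part (a) holds for the subdifferential of any closed proper convex function of one variable [14, section 24].

For (b), $y'\in\partial U_{j+1}(x')$ holds exactly when, for some $x$, the vector $(0,y')$ is a subgradient of $U_j(x)+h_j(x,x')$ at $(x,x')$. For polyhedral functions the subdifferential of a sum is the sum of the subdifferentials [14, Theorem 23.8]. The condition therefore says that $(-y,y')\in\partial h_j(x,x')$ for some $y\in\partial U_j(x)$.

In (c), the subgradients of the links add up to the zero vector. ∎

We adjoin a least element $-\infty$ and a greatest element $+\infty$ to each $\Lambda_j$ when describing its arcs. These curves are too large to construct.

*Example* 3.2 (cf. [5, 9]). Minimize $\sum_{i=0}^n4^ix_i$ subject to $0\le x_0\le1$ and

$$|2x_i-1|\le x_{i-1}\le 1,\qquad i=1,\dots,n.$$

The value functions on $[0,1]$ are $V_0(x)=x$ and $V_i(x)=4^ix+V_{i-1}(|2x-1|)$. Indeed, if the slopes $\sigma$ of $V_{i-1}$ lie in $(0,2\cdot4^{i-1})$, then the smallest feasible $x_{i-1}$ is best. The slopes of $V_i$ are then $4^i\pm2\sigma$, which are distinct and lie in $(0,2\cdot4^i)$. Hence $V_n$ has $2^n$ pieces.

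## 4. Overview of JCC-Algorithm.

The algorithm moves from left to right and keeps a single straight segment of each $\Lambda_j$. It computes the images of this segment and selects the next segment by binary search. The search asks whether a point of $\Lambda_j$ is *low* or *high*. Informally, a point is low if it lies weakly below an optimal point of $\Lambda_j$. This reading motivates the definitions, but the proofs do not use it.

A point is classified by classifying some of its images. Done directly, this recursion can branch at every level. We therefore store at each link the reason for one low answer and for one high answer. These reasons can be checked for a new point, through all later levels, in $O(\log m)$ time. Failed checks are charged to irreversible changes of the stored reasons, and link $j$ admits only $O(q_j)$ such changes.

### 4.1. Additional notation.

Fix a link $h=h_j$. A nonvertical edge $e$ lies on a line $x'=\lambda x+\mu$, over an interval $X_e$ of values of $x$. Let $c$ be the slope of $x\mapsto h(x,\lambda x+\mu)$ on $X_e$. The set $N_e$ is one-dimensional, and its elements $(-y,y')$ satisfy

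$$y=\lambda y'-c. \tag{4.1}$$

Let $Y_e$ be the closed interval of these values of $y$. It is a single point if $\lambda=0$. We call $e$ *positive* if $\lambda>0$ and *negative* if $\lambda<0$. For such an edge, define

$$T_e(x,y)=\bigl(\lambda x+\mu,\ (y+c)/\lambda\bigr).$$

The map $T_e$ preserves the order of the plane if $e$ is positive, and reverses it if $e$ is negative. Let $B_e$ be the product of $X_e$ and $Y_e$, each with its upper endpoint removed. Then $p\to T_ep$ for every $p\in B_e$.

The abscissas of the vertices, and the finite endpoints of the intervals $Y_e$, are the *critical values*. They cut the plane into *cells* $[\alpha,\alpha')\times[\beta,\beta')$, where infinite ends are allowed. Cells are ordered componentwise. The cells met by a chain are totally ordered, and there are $O(q_j)$ of them. Each $B_e$ is a union of cells.

The *list* of a cell $Q$ consists of the positive and negative edges $e$ with $Q\subseteq B_e$, sorted by increasing $x'$ at an abscissa interior to $Q$. A list of $k$ edges has $k+1$ *gaps*: one before, one after, and one between each consecutive pair. A gap has a *lower edge* and an *upper edge*, either of which may be missing.

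We label each gap low or high. A cell to the left of the domain of $h$ has one gap, labeled low. A cell to the right has one gap, labeled high.

For any other cell $Q$, take $p$ in its interior and let $K$ be the graph of the subdifferential of $x'\mapsto h(p_x,x')$. The line $x=p_x$ meets no vertex. Hence each $z'\in K$ has exactly one preimage of the form $(p_x,Y(z'))$. The function $Y$ is continuous on $K$, is constant across each facet, and satisfies (4.1) on each edge.

It follows that $Y-p_y$ vanishes exactly at the points $T_ep$ with $e$ in the list. As $K$ is traversed upward, this difference becomes positive at a positive edge and negative at a negative edge. A gap is labeled *low* if $Y>p_y$ on the corresponding open arc of $K$, and *high* if $Y<p_y$ there. The labels alternate and do not depend on $p$. Moreover:

(G) *A low gap has a positive lower edge and a negative upper edge. A high gap has a negative lower edge and a positive upper edge.*

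Here and below, conditions on missing edges are void.

### 4.2. Two properties of a link.

An edge $e$ is *relevant* if $B_e$ meets $\Lambda_j$. The first lemma shows that images on different relevant edges never overtake one another.

LEMMA 4.1. *There is a total order $\prec$ on the relevant edges such that*

$$e\prec f,\quad p\in\Lambda_j\cap B_e,\quad w\in\Lambda_j\cap B_f\quad\Longrightarrow\quad T_ep\le T_fw .$$

*It agrees with the order of the list of every cell met by $\Lambda_j$. Given points $p\in\Lambda_j\cap B_e$ and $w\in\Lambda_j\cap B_f$, the edges $e$ and $f$ can be compared in $O(1)$ time.*

*Proof.* Let $e\ne f$. For small $\epsilon>0$, the points $p^\epsilon$ and $w^\epsilon$ are comparable and interior to $B_e$ and $B_f$. By Lemma 2.1(a), $T_ep^\epsilon$ and $T_fw^\epsilon$ are comparable.

They are also distinct. Otherwise $p^\epsilon$ and $w^\epsilon$ would share a coordinate, as in the proof of Lemma 2.1(b). A common abscissa would give a common relative interior point of $e$ and $f$. A common ordinate would give one of $N_e$ and $N_f$. Both are impossible.

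Define $e\prec f$ if $\eta(T_ep^\epsilon)<\eta(T_fw^\epsilon)$ for all small $\epsilon>0$. Both sides are affine in $\epsilon$, so this is decided in $O(1)$ time.

The outcome does not depend on $p$ and $w$. Two choices of $p$ are joined by a compact arc of $\Lambda_j$ inside $B_e$, and likewise for $w$. For small $\epsilon$ the shifted arcs are interior to $B_e$ and $B_f$. On the product of these arcs, the difference of the two sides is continuous and nonzero, so its sign is constant.

Choosing one point for each edge and a common $\epsilon$ shows that $\prec$ is a total order. Taking $w=p$ shows that it agrees with the lists. Letting $\epsilon\to0$ gives the stated inequality. ∎

LEMMA 4.2. *Let $p\in\Lambda_j$, and take a gap of the cell of $p$, with lower edge $e$ and upper edge $f$. Put $v^-=T_ep$ and $v^+=T_fp$, using $-\infty$ and $+\infty$, respectively, for missing edges. Let $z'\in\Lambda_{j+1}$ satisfy $v^-\le z'\le v^+$. Then $z'$ has a preimage $z\in\Lambda_j$ with $z\ge p$ if the gap is low, and with $z\le p$ if it is high.*

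*Proof.* If $z'$ is $v^-$ or $v^+$, take $z=p$. Otherwise $\eta(v^-)<\eta(z')<\eta(v^+)$. Let $z\in\Lambda_j$ be any preimage of $z'$. It is comparable with $p$. We show that if it lies on the wrong side of $p$, then $p$ itself is a preimage.

If the cell is to the left of the domain, then $z_x>p_x$, and $z$ is on the correct side. If the cell is to the right and $z\ge p$, then $z_x=p_x$ is the largest abscissa of the domain. Adding $(z_y-p_y,0)$ to a subgradient there gives another subgradient, so $p\to z'$.

For the remaining cells, suppose the gap is low and $z\le p$. For small $\epsilon>0$, consider the curve $K$ of the interior point $p^\epsilon$. It has a point $k_\epsilon$ with $\eta(k_\epsilon)=\eta(z')$, and this point lies on the arc of our gap. So $(p_x+\epsilon,y_\epsilon)\to k_\epsilon$ for some $y_\epsilon>p_y+\epsilon$.

The points $k_\epsilon$ are bounded, because the domain is bounded and $\eta(k_\epsilon)$ is fixed. The numbers $y_\epsilon$ are then bounded by (4.1). Passing to a limit gives $\bar p\to k$, where $\bar p\ge p$ and $\eta(k)=\eta(z')$. By Lemma 2.1(a), $k$ and $z'$ are comparable, and hence equal. Since $z\le p\le\bar p$, Lemma 2.1(b) gives $p\to z'$.

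For a high gap and $z\ge p$, the same argument gives $y_\epsilon<p_y+\epsilon$ and $\bar p\le p\le z$, with the same conclusion. ∎

## 5. JCC-Algorithm.

The core of the algorithm is a subroutine decide$(j,p)$. It updates a stored state until $p$ is *accepted* as low or as high, in the sense of section 5.1. Sections 5.1 and 5.2 prove the following.

THEOREM 5.1. *Starting from the empty state, any sequence of $C$ calls* decide$(j,p)$*, with $p\in\Lambda_j$ in each call, takes $O((C+q)\log q)$ time. Each call returns a side, low or high, for which its point is accepted from then on.*

### 5.1. Records and acceptance.

For a side $s$, let $\bar s$ be the other side. We say that $p$ is *behind* $w$ for side $s$ if $s$ is low and $p\le w$, or if $s$ is high and $p\ge w$. The same term is used for cells. Link $j$ stores the following.

- For each side $s$, at most one *record*. It consists of a *witness* $w\in\Lambda_j$, the cell of $w$, and a gap of that cell labeled $s$. Initially there are no records.
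- Two relevant edges $a_j$ and $b_j$, each with a *sample point* of $\Lambda_j$ in its rectangle $B_e$. Initially they are sentinels, respectively before and after every edge.

Call a pair $(j,s)$ a *node*. For $j<m$, a point passes the *local test* of $(j,s)$ if the $s$-record exists and the cell of the point is behind the cell of that record. At level $m$, the low test is $p_y\le0$ and the high test is $p_y\ge0$.

The records define arcs between nodes:

- If the lower edge of the $s$-record is $a_j$, there is an arc from $(j,s)$ to $(j+1,\text{low})$ carrying the map $T_{a_j}$.
- If its upper edge is $b_j$, there is an arc from $(j,s)$ to $(j+1,\text{high})$ carrying the map $T_{b_j}$.

By (G), an edge cannot be the lower edge of both records, or the upper edge of both. So each node has at most one incoming arc, and the arcs form a forest with two nodes per level.

Place a point $p$ at $(j,s)$ and carry it to all descendants of that node by the maps. We say that $p$ is *accepted as $s$* at level $j$ if $p$ and all the resulting points pass their local tests. By (G), the map on an arc preserves the relation "behind." Therefore:

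(M) *A point behind an accepted point is accepted for the same side.*

We maintain three invariants at every link.

(I1) $a_j\preceq b_j$. The lower edge of each record is $\preceq a_j$, and its upper edge is $\succeq b_j$. If both records exist, the low cell is $\le$ the high cell.

(I2) Each witness is accepted for the side of its record.

(I3) The image under $T_{a_j}$ of the sample point of $a_j$ is accepted as low at level $j+1$. The corresponding image for $b_j$ is accepted as high. For sentinels this is void.

The invariants have the following consequence.

(F) *Suppose $p\in\Lambda_j$ lies in the cell of the $s$-record and is accepted as $s$. Let $e$ and $f$ be the lower and upper edges of that record. Then $T_ep$ is accepted as low and $T_fp$ as high.*

If $e=a_j$, this holds by definition. If $e\prec a_j$, it follows from Lemma 4.1, (I3), and (M). The case of $f$ is symmetric.

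The state changes only through an operation install$(j,p,\gamma)$. Here $p\in\Lambda_j$, and $\gamma$ is a gap of the cell of $p$, with label $s$, lower edge $e$, and upper edge $f$. The operation makes $p$, its cell, and $\gamma$ the $s$-record. If $e\succ a_j$, it sets $a_j:=e$. If $f\prec b_j$, it sets $b_j:=f$. A new edge receives the sample point $p$. The operation is *legal* if the following hold beforehand.

(P1) $p$ fails the local test of $(j,s)$. If the $\bar s$-record exists, the cell of $p$ is behind its cell for side $s$.

(P2) $e\preceq b_j$, and if $e\succeq a_j$, then $T_ep$ is accepted as low.

(P3) $f\succeq a_j$, and if $f\preceq b_j$, then $T_fp$ is accepted as high.

LEMMA 5.2. *A legal install preserves the invariants. At every level $t$, a point of $\Lambda_t$ that was accepted for a side remains accepted for that side. Link $j$ undergoes $O(q_j)$ legal installs in all.*

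*Proof.* Conditions (P1)–(P3) give (I1). Acceptance at levels beyond $j$ is unchanged. Thus (P2) and (P3) give (I3) at link $j$ and show that the new witness $p$ is accepted.

A point of $\Lambda_j$ previously accepted as $s$ passed a local test that $p$ failed. Being comparable with $p$, it is behind $p$, and it remains accepted by (M). The node $(j,\bar s)$ keeps its local test. It can only lose arcs, because of (I1) and because $a_j$ only increases and $b_j$ only decreases. So acceptance persists at level $j$.

Now use downward induction on $t<j$. An accepted point of $\Lambda_t$ in the cell of the record is sent by the arcs to accepted points of $\Lambda_{t+1}$. It therefore remains accepted. This applies in particular to the witness. Every other accepted point of $\Lambda_t$ is behind the witness, and remains accepted by (M). The remaining cases of (I2) and (I3) follow.

Finally, by (P1), successive low cells of link $j$ strictly increase and successive high cells strictly decrease. All of them meet the chain $\Lambda_j$, so there are $O(q_j)$ of them. ∎

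### 5.2. Classifying a point.

Suppose $p\in\Lambda_j$ passes the local test of $(j,s)$ but is not accepted as $s$. Then there is a *violation path*. This is a path of nodes $(t,s_t)$, $j\le t\le k$, with carried points $p_t$. It starts with $s_j=s$ and $p_j=p$, and only its last point $p_k$ fails the local test.

Call a link *closed* if both of its records exist and have the same cell.

LEMMA 5.3. *On a violation path, $p_t\in\Lambda_t$ for every $t$. Suppose that, with links $j,\dots,k-1$ unchanged, $p_k$ is or becomes accepted as $\bar s_k$. Then one legal install at each of these links that is not closed makes $p$ accepted as $\bar s$.*

*Proof.* Consider the moment at which the path is found. Let $t<k$ and assume $p_t\in\Lambda_t$. This point is not accepted as $s_t$, so by (I2) and (M) it is not behind the witness. Since it passes the local test, it lies in the cell of the record. Hence $p_{t+1}$ is an image of $p_t$ and lies in $\Lambda_{t+1}$.

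For the second claim, we process $t=k-1,\dots,j$ and show that $p_t$ becomes accepted as $\bar s_t$. By symmetry, assume the arc out of $(t,s_t)$ uses the lower edge $a_t$. By induction, $p_{t+1}=T_{a_t}p_t$ is accepted as high.

*Case* 1. Link $t$ is not closed. Install $p_t$ with the gap whose upper edge is $a_t$. This gap has label $\bar s_t$. Condition (P1) holds by (I1), because the link is not closed. Condition (P2) holds because the lower edge of the gap is $\prec a_t$. Condition (P3) holds because $p_{t+1}$ is accepted as high. So $p_t$ becomes a witness for $\bar s_t$, and is accepted by (I2).

*Case* 2. Link $t$ is closed. Its records use two different gaps of one list. Let $f$ be the upper edge of the earlier gap and $e$ the lower edge of the later gap. By (I1),

$$b_t\preceq f\preceq e\preceq a_t\preceq b_t .$$

All four edges coincide. The node $(t,\bar s_t)$ therefore has exactly one outgoing arc, which carries $T_{a_t}$ to $(t+1,\text{high})$. The point $p_t$ passes its local test, so it is accepted as $\bar s_t$. ∎

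We call the procedure of Lemma 5.3 a *flip*. The subroutine is as follows.

```
decide(j, p)                                  {requires p in Λ_j}
begin
1  loop
2     if p is accepted for a side s at level j then return s;
3     if p fails both local tests at level j then
4        f := the first edge ⪰ a_j in the list of the cell of p;
5        while f exists and f ⪯ b_j and decide(j+1, T_f p) = low:
6           f := the next edge of the list;
7        γ := the gap with upper edge f (the last gap if f is missing);
8        install(j, p, γ); return the label of γ;
9     end if
10    s := a side whose local test p passes;
11    find a violation path from (j, s), ending with p_k at (k, s_k);
12    if decide(k, p_k) ≠ s_k then flip; return the side opposite to s;
13 end loop
end
```

LEMMA 5.4. *Every call terminates, performs only legal installs, and returns a side for which its point is accepted.*

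*Proof.* We use downward induction on $j$. At level $m$ the call returns at line 2. Recursive calls are made at later levels $k$, on points of $\Lambda_k$, and change no link before $k$.

At line 8, (P1) holds because $p$ fails both local tests and lies on the same chain as the witnesses. The upper edge $f$ is $\succeq a_j$, and either $f\succ b_j$ or its image was classified high. This is (P3). The lower edge is either $\prec a_j$, or it is $\preceq b_j$ and its image was classified low. That image is still accepted by Lemma 5.2, which gives (P2). Line 12 is justified by Lemma 5.3.

If the loop repeats, then $p_k$ has become accepted as $s_k$, although it failed the local test before. So an install occurred at link $k$. The number of installs is finite. ∎

*Proof of Theorem* 5.1. By Lemmas 5.2 and 5.4, it remains to bound the time. Let $I=O(q)$ be the total number of installs.

Each execution of lines 4–8 ends with an install. In one execution, the calls that return low use distinct edges between the old and new values of $a_j$, inclusive. At most one call returns high. Since $a_j$ never decreases, the number $C_1$ of calls from line 5 is at most the total number of edges plus $2I$. Thus $C_1=O(q)$.

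A call from line 12 *confirms* if it returns $s_k$, and *refutes* otherwise. During a confirming call at level $k$, an install occurs at link $k$. Calls at one level are disjoint in time, so at most $I$ calls confirm.

A refuting call makes its caller flip and return. It therefore suffices to count the calls that end with a flip. At most $C+C_1$ of them are external calls or calls from line 5.

Consider one made from line 12, at level $k$. We claim that link $k$ was not closed when it began. Otherwise $p_k$, which failed the local test for $s_k$, would lie strictly beyond the common cell of the two records. It would then be behind the witness for $\bar s_k$, and the call would have returned at line 2. Link $k$ does not change before the flip, so the flip makes an install there. There are at most $I$ such calls.

The total number of calls, and hence of loop iterations, is $O(C+q)$. By Appendices A and B, each acceptance test, list operation, search for a violation path, and install takes $O(\log q)$ time. A flip takes $O(\log q)$ time, plus $O(\log q)$ for each install it makes. ∎

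### 5.3. The complete JCC-Algorithm.

A *bracket* at level $j$ is a point, closed segment, ray, or line contained in $\Lambda_j$, subject to two conditions. Its lower end is $-\infty$ or is accepted as low. Its upper end is $+\infty$ or is accepted as high.

LEMMA 5.5. *Given a bracket $S$ at level $j<m$, one can find a bracket $S'$ at level $j+1$ in which every point has a preimage in $S$. This takes $O(q_j\log q_j)$ time and $O(\log q_j)$ calls of* decide*. A preimage in $S$ of a given point of $S'$ can be found in $O(q_j)$ time.*

*Proof.* Let $\sigma^-\le\sigma^+$ be the ends of $S$. Let $w^-$ and $w^+$ be the low and high witnesses. If $\sigma^-$ is finite, put

$$p^-=\min\{\sigma^+,\max\{\sigma^-,w^-\}\}.$$

The inner maximum lies in the low cell and is accepted as low. If $\sigma^+$ is smaller than this maximum, its cell is at most the low cell and at least the high cell. By (I1) it equals the low cell. In either case $p^-\in S$ lies in the low cell and is accepted as low. If $\sigma^+$ is finite, define symmetrically $p^+=\max\{\sigma^-,\min\{\sigma^+,w^+\}\}$.

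For each of $p^-$ and $p^+$ that is defined, take its images on the lower and upper edges of its record. Let $v^-$ be the largest image on a lower edge, or $-\infty$ if there is none. Let $v^+$ be the smallest image on an upper edge, or $+\infty$ if there is none. By (F), these points are accepted as low and high, respectively, when they are finite.

If $v^+\le v^-$, then $v^+$ is accepted for both sides by (M). It is an image of $p^-$ or $p^+$, so we take $S'=\{v^+\}$.

Otherwise, let $z'\in\Lambda_{j+1}$ lie between $v^-$ and $v^+$. By Lemma 4.2, it has a preimage in $\Lambda_j$ that is $\ge\sigma^-$ and one that is $\le\sigma^+$. For an infinite end this follows already from Lemma 3.1(b). If neither preimage is in $S$, then $S$ lies between them and Lemma 2.1(b) applies. So the images of $S$ cover the arc from $v^-$ to $v^+$.

For each face $F$ of the link, define

$$P_F=\{z':\ (z_x,z'_x)\in F\text{ and }(-z_y,z'_y)\in N_F\text{ for some }z\in S\}.$$

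These sets together contain all images of $S$. Each is a polyhedron contained in a chain, so it is empty or a closed straight arc of $\Lambda_{j+1}$.

The sets $P_F$ are computed in $O(q_j)$ total time. For an edge, the defining system has constant size. For a vertex, $z_x$ is fixed, and we intersect $N_F$ with a strip. For a facet, $z_y$ is fixed, and we intersect $F$ with a strip. The same systems yield a preimage of a given $z'$ in $O(q_j)$ time.

Sort $v^-$, $v^+$, and the ends of the sets $P_F$ that lie between them. Binary search with decide finds two consecutive points such that the first is $-\infty$ or accepted as low, and the second is $+\infty$ or accepted as high. The arc between them is covered by the sets $P_F$ and has none of their ends in its interior. It therefore lies in one $P_F$. We take this arc as $S'$. ∎

```
JCC-Algorithm
input: an instance of JCC (1.2).
output: an optimal solution, or a report of infeasibility.
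begin
1  form the links and their subdivisions; stop if infeasible;
2  initialize the data structures with the empty state;
3  S_0 := the line y = 0;
4  for j := 0, ..., m-1: compute S_{j+1} from S_j by Lemma 5.5;
5  z_m := a point of S_m with ordinate 0;
6  for j := m-1, ..., 0: z_j := a preimage of z_{j+1} in S_j;
7  return x_i := the abscissa of z_{2i-1}, for i = 1, ..., n;
end
```

THEOREM 5.6. *For convex piecewise linear deviation functions,* JCC-Algorithm *solves JCC* (1.2) *exactly, or reports infeasibility, in $O(q\log q)$ arithmetic operations and comparisons.*

*Proof.* The line $S_0=\Lambda_0$ is a bracket, and hence so is every $S_j$. Since $U_m$ has a bounded domain, $\Lambda_m$ begins and ends with vertical rays. The lower end of $S_m$ therefore has ordinate at most $0$, and its upper end has ordinate at least $0$, with infinite values allowed. So $z_m$ exists. The points $z_j$ satisfy Lemma 3.1(c), which proves optimality.

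Line 4 makes $O(q)$ calls of decide, and these take $O(q\log q)$ time by Theorem 5.1. All other work takes $\sum_jO(q_j\log q_j)$ time. ∎

*Remark* 5.7. For rational input the algorithm is strongly polynomial. The brackets are parallel to the axes, so the two coordinates can be handled separately. In lines 5 and 6, choose each coordinate as a finite endpoint of its feasible interval, or as $0$ if there is none. Every stored coordinate then arises from a number computed from one link by $O(m)$ scalar affine maps. The coefficients of each map also come from one link. Hence all numbers have polynomial length.

## 6. Extending JCC-Algorithm to piecewise quadratic deviation functions.

We now allow deviation functions such as the least squares and Huber losses.

THEOREM 6.1. *Let the $f_i$ be convex piecewise quadratic, and let the $g_i$ be jointly convex piecewise linear as before. Then JCC* (1.2) *is solved exactly, or shown infeasible, in $q\,2^{O(\sqrt{\log q\,\log\log q})}$ arithmetic operations and comparisons.*

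*Proof.* We first check that the algorithm remains valid. We then replace one data structure operation.

*The links.* Convex piecewise linear-quadratic functions remain so under addition and under partial minimization, when the result is proper. They obey the subdifferential sum rule without further conditions [15, 10.22 and 11.32]. So Lemma 3.1 holds. Lemma 2.1 uses only convexity.

Consider the link of a function $f_i$, where we may assume $\ell_i<u_i$. Its edges are the portions of the diagonal over the pieces of $f_i$, and all are declared positive. Its critical values are the breakpoints and bounds, taken as abscissas. If $f_i'(x)=\kappa x+c$ on the piece $e$, put

$$B_e=X_e\times\mathbb R,\qquad T_e(x,y)=(x,\ y+\kappa x+c),$$

where the upper endpoint of $X_e$ is removed. Since $\kappa\ge0$, the map preserves order.

Each list has at most one edge, and list operations reduce to binary search. Lemma 4.1 holds with the left-to-right order. The curve $K$ is a vertical line, on which $Y(z')=z'_y-f_i'(z'_x)$. So (G) and the proof of Lemma 4.2 apply. The relation $\to$ is a union of $O(q_j)$ polyhedra of constant size, as Lemma 5.5 requires. That lemma does not assume that brackets are parallel to the axes.

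Thus the algorithm is correct and makes $O(q)$ data structure operations. Appendix B still supplies composite maps and flips. Only the acceptance test, with its search for a violation path, needs a new implementation, because quadrants no longer pull back to quadrants.

*Blocks and guards.* Build a balanced tree of degree $\rho$ and height $d=\lceil\log m/\log\rho\rceil$ over the links. Each tree vertex is a *block* $\beta=[j,k)$ of links. Let $A(\beta,s)$ be the set of points at $(j,s)$ that pass all local tests at levels $j,\dots,k-1$ when carried through the forest.

Replace each strict bound, such as $x<\alpha$, by $x\le\alpha-\delta$ for a symbolic infinitesimal $\delta>0$. Only constant terms depend on $\delta$, and they do so linearly, so this costs a constant factor. Now $A(\beta,s)$ is a closed polygon that contains every point behind any of its points.

We store a *guard* $G(\beta,s)\subseteq A(\beta,s)$. It has the same closure property and at most three edges. For a single link, the guard is the region of the local test. An install recomputes the composite maps of the blocks containing its link, and empties the guards of those that are not leaves.

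*Keeping tested points on the chains.* Suppose a forest path crosses $\beta$ from $(j,s)$, with composite map $T$. For $p\in\Lambda_j\cap A(\beta,s)$, define $\Phi(p)$ by following this path with one change. Before each map is applied, replace the current point by the witness if it is behind the witness.

The current point always passes its local test, because it descends from $p$ or from a witness. After the replacement step it lies in the cell of the record. Hence it stays on the chains, and $\Phi(p)\in\Lambda_k$. Moreover, $Tp$ is behind $\Phi(p)$, and $\Phi(p)$ either equals $Tp$ or is accepted.

Let $\omega$ be the value of $\Phi$ at the witness of $(j,s)$. After the first replacement step, the trajectory that defines $\omega$ is behind that of $p$. If the latter is ever replaced by a witness, the two coincide from then on. Therefore $\Phi(p)$ is whichever of $Tp$ and $\omega$ has the other behind it. We store $\omega$ with $T$, so that $\Phi$ takes $O(1)$ time to evaluate. Both are recomputed from the children of a block in $O(\rho)$ time.

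*The test.* To check a point $p\in\Lambda_j$ against $(\beta,s)$, first test whether it lies in the guard. If so, it passes. If not, and $\beta$ is a leaf, report a violation. Otherwise *scan* the children from left to right. The scan checks at most two points in each child, recursively, and carries them forward by $\Phi$.

Accepted points produce no violation. So any violation found ends a violation path of the original point. If none is found, then $p\in A(\beta,s)$, because its true descendants are behind the points that were checked. A full acceptance test treats in this way the $O(\rho d)$ blocks covering $[j,m)$, and then checks level $m$.

After a scan without violation, we *renew* the guard. Let $P$ be the intersection of the guards of the children at the nodes reached, pulled back by the composite maps. Then $p\in P\subseteq A(\beta,s)$. The polygon $P$ has $O(\rho)$ edges and is computed in $O(\rho\log\rho)$ time. For the low side, the new guard is chosen as follows. The high side is symmetric.

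- If $P$ is the whole plane, take $P$.
- If some vertices of $P$ are $\ge p$, let $c$ be their median in boundary order, and take $\{z:z\le c\}$.
- Otherwise, the boundary points of $P$ that are $\ge p$ lie on one edge. Take all points that are $\le$ some point of that edge. This set contains $P\cap\{z:z\ge p\}$.

In each case the guard contains $p$ and is contained in $P$.

*The cost.* Consider consecutive renewals of one low guard, during which no install occurs in the block and no child guard changes. The polygon $P$ is then fixed. Each renewal point lies on $\Lambda_j$ and outside the preceding guard. It is therefore $\ge$ the preceding renewal point. After the first or third choice above, there can be no further renewal with the same $P$.

After the second choice, the next renewal point exceeds $c$ in some coordinate. Along the boundary of $P$, one coordinate is nondecreasing and the other is nonincreasing. So the number of vertices that are $\ge$ the renewal point is at least halved. Such a sequence therefore has $O(\log\rho)$ renewals.

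Let $N(\beta)$ count the changes to the guards of $\beta$, where every install in $\beta$ counts as a change. We have shown that, for a constant $c_0$,

$$N(\beta)\le c_0\log\rho\sum_{\beta'\text{ child of }\beta}N(\beta').$$

The leaves contribute $O(q)$ in total. Hence there are $O(q(c_0\log\rho)^d)$ renewals. Each costs $O(\rho\log\rho)$, including its scan but not the scans nested in it. In each acceptance test, at most $d$ scans end in a violation. The total time is

$$O\bigl(q\log q+q\rho d+q\rho\log\rho\,(c_0\log\rho)^d\bigr).$$

Choosing $\log_2\rho=\lceil\sqrt{\log q\,\log\log q}\,\rceil$ gives the stated bound. ∎

## 7. Concluding remarks.

Convex piecewise linear problems on a path, with bounded scalar variables, can be solved exactly in near-linear time whatever the form of the interaction between neighbors. Neither nested cuts nor small value functions are needed. It suffices that all points examined at a level lie on one chain, and that a chain meets only linearly many cells.

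The argument uses a scalar state and a path in an essential way. Extensions to trees, to cycles, and to jointly convex piecewise quadratic separation functions remain open. We also do not know whether the overhead in Theorem 6.1 can be made polylogarithmic. The algorithms have not been tested experimentally.

## Appendix A. Persistent search trees for the lists.

The cell of a point is found by binary search in the sorted critical values.

For each slab between consecutive critical abscissas, keep the edges that cross it in a balanced search tree ordered by $x'$. A left-to-right sweep with path copying [17] builds all the trees of link $j$ in $O(q_j\log q_j)$ time. Each subtree stores the infimum $y_{\min}$ and supremum $y_{\max}$ of its intervals $Y_e$.

Consecutive edges bound a common facet, so their intervals share an endpoint. The intervals in a subtree therefore cover everything between $y_{\min}$ and $y_{\max}$. Hence the subtree contains an edge of the list of the cell of $p$ exactly when $y_{\min}\le p_y<y_{\max}$. This finds the nearest listed edge before or after any position in $O(\log q_j)$ time. The label of a gap follows from (G). For an empty list, it follows from comparing $p_y$ with the values at the root.

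Line 4 of decide needs the first listed edge $\succeq a_j$. If $a_j$ is a sentinel, this is the first listed edge. Otherwise let $w$ be its sample point, and let $\zeta$ be the abscissa of $T_{a_j}w^\epsilon$, with $\epsilon$ symbolic. Call the value of $x'$ on an edge at $x=p_x+\epsilon$ its *height*.

By the definition of $\prec$, listed edges of height less than $\zeta$ are $\preceq a_j$. Those of height greater than $\zeta$ are $\succeq a_j$. At most one has height $\zeta$. A search by height therefore leaves at most three consecutive listed edges as candidates. These are compared with $a_j$ by Lemma 4.1.

## Appendix B. A balanced tree for the forest.

Keep a balanced binary tree over the links. The tree vertex for a range $[j,k)$ stores:

1. for each node at level $k$, its ancestor at level $j$, if any, and the composite map between them;
2. for each node at level $j$, the set of points that pass all local tests at levels $j,\dots,k-1$ when carried from that node;
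3. the number of links in the range that are not closed.

In the piecewise linear case, the maps act separately on the two coordinates and preserve "behind." Each set in item 2 is therefore empty or a quadrant, whose bounds may be strict or infinite. All three items have constant size and are computed from the two children in constant time. The tree is initialized in $O(m)$ time, and updated after an install in $O(\log m)$ time.

To test a point at $(j,s)$, split $[j,m)$ into $O(\log m)$ tree ranges and process them from left to right, carrying at most two points. If a point fails in a range, descend into that range to find the first failing level. If none fails, apply the tests of level $m$. In $O(\log m)$ time this establishes acceptance or returns the end of a violation path.

For a flip, item 3 locates the links of $[j,k)$ that are not closed, from right to left, in $O(\log m)$ time each. At such a link $t$, the side $s_t$ and the point $p_t$ are obtained from item 1 for the ranges $[t,k)$ and $[j,t)$. We collect these data before making the installs.
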